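# Polynomially Tight Node Bounds for Branch and Bound on a Train of Identical Heat Exchangers

Claude

*Autonomous unpublished manuscript*

## Abstract

Quesada and Grossmann (1992) optimize heat exchanger networks of fixed topology by convexifying each exchanger and partitioning the feasible region. This paper determines how far that approach can be improved on one cold stream heated by $n$ identical hot streams in series, a problem with a single local minimum. The subregions may be arbitrary convex sets. In each of them the area constraints of every set of $k$ exchangers are replaced by their exact convex hull, and the hulls share only heat loads, temperatures and areas.

For an absolute constant $c>0$, for $k\le cn$ and for a tolerance $2^{-n}\le\varepsilon\le c$, the least number of subregions that proves optimality lies between $B^c$ and $B^{13}$, where

$$B=\binom{p+m}{p},\qquad p=\lceil n/k\rceil,\qquad m=\min\{n,\lceil 1/\varepsilon\rceil\}.$$

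For $k=1$ the upper bound is attained with one of the original underestimators. For $\varepsilon\le1/n$, polynomially many subregions suffice only if a fixed fraction of the network is convexified jointly.

## Introduction

With linear area costs, arithmetic mean driving forces and isothermal mixing, the optimization of a given network amounts to minimizing a sum of linear fractional terms over a polytope. Quesada and Grossmann (1992) bounded each term with linear, nonlinear and projected estimators, and branched on areas, heat loads and driving forces. None of their seven examples took more than nine nodes.

Stronger estimators have been developed since. They include those of Zamora and Grossmann (1999), the envelope of a ratio over a box (Tawarmalani and Sahinidis, 2001), and envelopes of bivariate terms over polygons (Locatelli and Schoen, 2014; Müller et al., 2020; Göß et al., 2026). He et al. (2023) study the convexification of several ratios at once. It is natural to ask how much of the search can be removed by tighter hulls and better branching.

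The existing theory does not answer this question. The NP-hardness of sums of ratios (Matsui, 1996) says nothing about a particular network. Analyses of the cluster problem (Du and Kearfott, 1994; Wechsung et al., 2014; Kannan and Barton, 2017) estimate the number of boxes near a minimizer from the convergence order of the bounds. They do not bound the size of the best partition from below.

The closest lower bounds concern integer programming with general disjunctions (Dey et al., 2021). In particular, Dey and Shah (2021) give an exponential bound for the polynomially solvable lot-sizing problem. The idea that two points cannot share a leaf when the relaxation is weak between them is borrowed from that literature.

Here lower and upper bounds are given for a continuous problem. They agree up to a polynomial, simultaneously in the size of the network, the tolerance and the number $k$ of terms convexified together. The network is the configuration of Examples 3 to 5 of Quesada and Grossmann, extended to $n$ exchangers with identical hot streams. The main difficulty is that the nonconvexities of different exchangers can cancel inside a group, and that the relevant groups may differ in each subregion. The constants are small, so the results describe growth rates and not the behavior of small networks.

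## Mathematical model

A cold stream is heated from 300 K to 400 K in $n$ countercurrent exchangers in series. Each exchanger has its own hot stream, which enters at 500 K and has a free outlet temperature. All heat capacity flowrates are equal, as are all heat transfer and cost coefficients. The minimum approach temperature is at most 100 K.

After scaling, the heat loads $Q_i$ and the driving forces $u_i$ satisfy

$$Q\in X=\Big\{Q\ge0:\ \sum_{i=1}^n Q_i=1\Big\},\qquad u_i=2-\sum_{j\le i}Q_j ,$$

so that $2=u_0\ge u_1\ge\dots\ge u_n=1$. The problem is

$$\min_{Q\in X}\ C(Q)=\sum_{i=1}^n f_i(Q),\qquad f_i=\frac{Q_i}{u_i}=\frac{u_{i-1}}{u_i}-1. \tag{P}$$

The temperature difference is the same at both ends of each exchanger. Hence (P) is also the model for the logarithmic mean driving force.

Let $y_i=\ln(u_{i-1}/u_i)$. Then $C=\sum(e^{y_i}-1)$, with $y\ge0$ and $\sum y_i=\ln2$. This is strictly convex in $y$, so (P) has one local minimum, of value $C^*=n(2^{1/n}-1)$. Since $y_i=\ln(1+f_i)$ and $f_i\le Q_i$,

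$$0\le f_i-y_i\le \tfrac12Q_i^2,\qquad \ln 2\le C(Q)\le\ln2+\tfrac12\|Q\|_2^2 . \tag{1}$$

As $\ln 2\le C^*\le1$, absolute and relative tolerances are equivalent up to a constant factor.

## Convex underestimator problem

Let $R\subseteq X$ be convex. For a set $S$ of exchangers define

$$E_S(R)=\operatorname{conv}\{(Q,A)\in R\times\mathbb R^n:\ A_i\ge f_i(Q)\text{ for } i\in S\}.$$

As in the formulation of Quesada and Grossmann, the area constraints are inequalities. The lower bound of order $k$ is

$$C_k(R)=\inf\Big\{\sum_i A_i:\ (Q,A)\in E_S(R)\text{ for all } S \text{ with } 1\le|S|\le k\Big\}. \tag{2}$$

A subregion $R$ is *fathomed* if $C_k(R)\ge C^*-\varepsilon$. Let $N_k(n,\varepsilon)$ be the least number of fathomed convex sets that cover $X$. This definition gives the algorithm the optimal incumbent for free.

Any branch and bound method with convex subregions and bounds no stronger than (2) has at least $N_k(n,\varepsilon)$ leaves. A piece removed by objective-based bound tightening is counted as a leaf. Feasibility-based tightening is already contained in (2).

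The case $k=1$ includes the algorithm of Quesada and Grossmann. Bounds on loads, driving forces and areas are linear constraints on $Q$, so they define convex subregions. Moreover, $C_1(R)$ dominates every relaxation that replaces the graph of each $f_i$ over $R$ by a convex set containing it.

## Motivating Example

The following argument gives an explicit constant for $k=1$. Let $n$ be a multiple of 60, and divide the train into $q=n/10$ blocks of ten exchangers. Consider the $2^q$ points

$$u_i=2^{1-i/n}(1+\alpha\xi_i),$$

where $\xi_0=0$ and $\xi=\pm(1,2,3,4,5,4,3,2,1,0)$ on each block. They are feasible for small $\alpha>0$. With $\kappa=2^{1/n}$,

$$f_i=\kappa-1+\kappa\alpha(\xi_{i-1}-\xi_i)+\kappa\alpha^2\xi_i(\xi_i-\xi_{i-1})+O(\alpha^3).$$

Suppose that $R$ contains two of these points whose signs differ in $d$ blocks. At their midpoint, let $A_i$ be the smaller of the true area and the average of the two areas. This choice is feasible in (2) for $k=1$. The linear terms sum to zero. The quadratic terms contribute $5\kappa\alpha^2$ in a block with equal signs and $-10\kappa\alpha^2$ in a block with opposite signs. Hence

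$$C_1(R)\le C^*+5\kappa\alpha^2(q-3d)+O(n\alpha^3).$$

For small $\alpha$ and $\varepsilon\le\alpha^2$, a fathomed subregion therefore contains only pairs with $d\le q/3$. By Kleitman (1966), a subset of $\{\pm1\}^q$ of Hamming diameter at most $2t<q$ has at most $\sum_{i\le t}\binom qi$ elements. For $t=q/6$ this is at most $2^{0.651q}$. Thus

$$N_1(n,\varepsilon)\ge2^{n/29}\quad\text{for all sufficiently small }\varepsilon .$$

This argument requires a tolerance that depends on $n$. It also fails for larger groups, in which positive and negative terms can cancel. The next two sections remove both restrictions.

## Properties of a fathomed subregion

Throughout this section $R$ is a nonempty fathomed convex set.

**Property 1.** There are weights $\lambda_{Si}\ge0$, with $\lambda_{Si}=0$ for $i\notin S$ and $\sum_S\lambda_{Si}=1$ for each $i$, and affine functions $\ell_S$, such that on $R$

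$$h_S:=\sum_i\lambda_{Si}f_i-\ell_S\ge0,\qquad \sum_S h_S\le\varepsilon+\tfrac12\|Q\|_2^2 .$$

*Proof.* Each $E_S(R)$ lies between $R\times[1,\infty)^n$ and $R\times\mathbb R^n$, so the relative interiors of these sets have a common point. In that case the support function of the intersection is the infimal convolution of the support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1).

Hence $\sum_iA_i$ is a sum of linear functions $\alpha_S\cdot Q+\lambda_S\cdot A$ whose infima $\beta_S$ over $E_S(R)$ add up to the finite number $C_k(R)$. Since $\beta_S$ is finite, $\lambda_S$ is nonnegative and vanishes outside $S$. Take $\ell_S=\beta_S-\alpha_S\cdot Q$. Then $h_S\ge0$ on $R$ and $\sum_Sh_S=C-C_k(R)$. The claim follows from (1). ∎

Fix such weights for $R$, and define the seminorm

$$\|D\|_\lambda=\sum_S\Big|\sum_i\lambda_{Si}D_i\Big|\le\|D\|_1 .$$

**Property 2.** Let $x^0,x^1,z^0,z^1\in R$ have squared Euclidean norm at most $\eta$, and let $\bar Q$ be their average. Put

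$$\pi_i=\big(u_i(x^1)-u_i(x^0)\big)\big(u_i(z^1)-u_i(z^0)\big).$$

Then there are numbers $\gamma_i\in[1,4]$ such that $D_i=\gamma_i(\pi_i-\pi_{i-1})$ satisfies

$$\|D\|_\lambda\le64(\varepsilon+\eta)+8\sum_i\bar Q_i|\pi_{i-1}| . \tag{3}$$

*Proof.* For $a,b\in[0,1]$ let

$$Q^{ab}=\tfrac12\big[(1-a)x^0+ax^1+(1-b)z^0+bz^1\big].$$

These points lie in $R$ and have squared norm at most $\eta$. For a function $\phi$ write

$$\Box\phi=\phi(Q^{11})-\phi(Q^{10})-\phi(Q^{01})+\phi(Q^{00}).$$

This operator annihilates affine functions. Property 1 therefore gives $\|\Box f\|_\lambda=\sum_S|\Box h_S|\le4\varepsilon+2\eta$. By (1), $\|\Box f-\Box y\|_1\le2\eta$. Thus $\|\Box y\|_\lambda\le4(\varepsilon+\eta)$.

Let $\gamma_i=4\int_0^1\!\int_0^1u_i(Q^{ab})^{-2}\,da\,db\in[1,4]$. Integrating the mixed derivative gives $\Box(-\ln u_i)=\gamma_i\pi_i/16$, so

$$16\,\Box y_i=D_i+(\gamma_i-\gamma_{i-1})\pi_{i-1}.$$

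Finally, $0\le u_i^{-2}-u_{i-1}^{-2}\le2Q_i$ on $X$, so $0\le\gamma_i-\gamma_{i-1}\le8\bar Q_i$. ∎

To use (3), the cancellation in $\|D\|_\lambda$ must be controlled. Consider a collection of disjoint *runs*, each consisting of $b$ consecutive exchangers. With $\lambda_S(I)=\sum_{i\in I}\lambda_{Si}$, define the *overlap* of two runs by

$$w(I,J)=\frac1b\sum_S\min\{\lambda_S(I),\lambda_S(J)\}.$$

The overlap is symmetric and $w(I,I)=1$. Since each $S$ meets at most $k$ runs,

$$\sum_Jw(I,J)\le k . \tag{4}$$

**Property 3.** Let $D$ be supported on a family $\mathcal A$ of runs, with $|D_i|\le M_I/b$ for $i\in I$. For every $\mathcal G\subseteq\mathcal A$,

$$\|D\|_\lambda\ge\sum_{I\in\mathcal G}\Big(\Big|\sum_{i\in I}D_i\Big|-\sum_{J\in\mathcal A\setminus\{I\}}\max\{M_I,M_J\}\,w(I,J)\Big).$$

*Proof.* Any real numbers $\zeta_I$ satisfy

$$\Big|\sum_{I\in\mathcal A}\zeta_I\Big|\ge\sum_{I\in\mathcal G}\Big(|\zeta_I|-\sum_{J\in\mathcal A\setminus\{I\}}\min\{|\zeta_I|,|\zeta_J|\}\Big).$$

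Indeed, a term on the right can be positive only if $|\zeta_I|$ is the unique largest value, and the triangle inequality bounds that term. Apply this to $\zeta_I=\sum_{i\in I}\lambda_{Si}D_i$, use $|\zeta_I|\le M_I\lambda_S(I)/b$ inside the minima, and sum over $S$. ∎

Now take $q$ disjoint *segments* of $L$ runs each, and a fixed family $\mathcal A_0$ of at most $q$ of these runs. Draw one run $I_j$ from each segment, uniformly and independently. Call $I_j$ *crowded* if

$$\sum_{J\in\mathcal A_0}w(I_j,J)+\sum_{l<j}w(I_j,I_l)>\frac1{64}.$$

In particular, a drawn run that belongs to $\mathcal A_0$ is crowded.

**Property 4.** The probability that at least $q/64$ of the drawn runs are crowded is at most $(2^{15}k/L)^{q/64}$.

*Proof.* Let $\mu_j$ be the probability that $I_j$ is crowded, given the earlier draws. By Markov's inequality, $\mu_j$ is at most $64/L$ times the total overlap of the runs of segment $j$ with $\mathcal A_0$ and $I_1,\dots,I_{j-1}$. Summing over $j$ and using (4) gives $\sum_j\mu_j\le128qk/L$ for every outcome.

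Let $Z$ be the number of crowded runs and let $\theta=L/(2^{13}k)$. The claim is trivial if $\theta<1$. Otherwise, successive conditioning shows that $\theta^Z/\prod_j(1+(\theta-1)\mu_j)$ has mean one. Hence

$$\mathbb E\,\theta^Z\le e^{128\theta qk/L}=e^{q/64}.$$

Markov's inequality gives $\Pr(Z\ge q/64)\le(e/\theta)^{q/64}$, which implies the claim. ∎

## Lower bounds

Two families of nearly optimal designs are used. The first varies the location of the heat loads, and the second varies their size. The parameters $q,L,r$ are positive integers.

**Property 5.** If $q\ge64$, $512q\varepsilon\le1$ and $512qL\le n$, then

$$N_k(n,\varepsilon)\ge\Big(\frac{L}{2^{15}k}\Big)^{q/64}.$$

*Proof.* Take $q$ consecutive segments, each made of $L$ runs of length $b=512$. A *test point* selects one run in each segment and assigns the load $1/(qb)$ to each exchanger of the selected runs. All other loads are zero. Its squared norm is $\eta=1/(512q)$.

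Let a fathomed set $R$ contain a test point $x^0$, with runs $\mathcal A_0$. It will be shown that every test point $x^1\in R$ has at least $q/64$ crowded runs. Property 4 then bounds the fraction of test points in $R$, which gives the result.

Suppose that $x^1\in R$ has fewer crowded runs. Apply Property 2 with $z^0=x^0$ and $z^1=x^1$. In a segment where the two selected runs coincide, $\pi$ vanishes. In any other segment, $\pi$ rises monotonically from $0$ to $q^{-2}$ along the earlier run and returns monotonically to $0$ along the later one. It is constant elsewhere, and each step is at most $2/(q^2b)$. Thus (3) gives

$$\|D\|_\lambda\le64(\varepsilon+\eta)+\frac8{q^2}\le\frac3{8q}. \tag{5}$$

On each run $I$ along which $\pi$ changes,

$$q^{-2}\le\Big|\sum_{i\in I}D_i\Big|=\sum_{i\in I}|D_i|\le4q^{-2},\qquad |D_i|\le\frac{8}{q^2b}.$$

Set $D$ to zero on the crowded runs of $x^1$. This changes $\|D\|_\lambda$ by at most $4/(64q)$. Now apply Property 3, where $\mathcal G$ consists of the uncrowded runs of $x^1$, $\mathcal A=\mathcal A_0\cup\mathcal G$ and $M_I=8/q^2$. By the definition of crowding and the symmetry of $w$, the overlaps that occur add up to at most $2q/64$. The original vector therefore satisfies

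$$\|D\|_\lambda\ge\frac{63}{64q}-\frac{16}{64q}-\frac4{64q}=\frac{43}{64q},$$

which contradicts (5). ∎

**Property 6.** If $q\ge16$, $r\ge2^{22}$, $L\ge\max\{2^{16}k,r^4\}$, $4qL\le n$ and $qr^4\varepsilon\le1$, then

$$N_k(n,\varepsilon)\ge\big(r/2^{22}\big)^{q/16}.$$

*Proof.* Consider a cover by $N$ nonempty fathomed convex sets, and fix the weights of each. It may be assumed that $N<2^{qr/32}$, since otherwise the claim holds. Take $q$ consecutive blocks, each made of four segments of $L$ exchangers. Runs are now single exchangers.

*Step 1. Choice of exchangers.* A *drawing* selects in each block $j$ an exchanger $a_j$ of the second segment and an exchanger $b_j$ of the third. Call it *good* for $R$ if there is a set $G$ of at least $q/2$ blocks such that each exchanger of $\{a_j,b_j:j\in G\}$ has total overlap at most $1/4$ with the others in this set.

Apply Property 4 to the $2q$ middle segments, with $\mathcal A_0$ empty. With probability at least $1-2^{-q/32}$, a random drawing has fewer than $q/32$ crowded exchangers. The overlaps between ordered pairs of distinct uncrowded exchangers add up to at most $q/16$. So at most $q/4$ of these exchangers have total overlap above $1/4$ with the other uncrowded ones. Discarding the blocks affected in either way leaves at least $q/2$ blocks, and the drawing is good.

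Since $N2^{-qr/32}<1$, there are $r$ drawings $(a_{j\rho},b_{j\rho})$, $\rho=1,\dots,r$, such that every set in the cover has a good one. Fix these drawings.

*Step 2. Test points.* Let $\sigma=1/(qr^3)$ and $h=1/q-r\sigma\ge1/(2q)$. For $(\tau,\beta)\in[0,1]^q\times[0,1]^{qr}$ assign the following loads in block $j$:

- a total of $h\tau_j$, spread evenly over the first segment;
- for each $\rho$, the load $\sigma\beta_{j\rho}$ at $a_{j\rho}$ and the load $\sigma(1-\beta_{j\rho})$ at $b_{j\rho}$, with loads at the same exchanger added;
- a total of $h(1-\tau_j)$, spread evenly over the fourth segment.

All other loads are zero. Each block carries the load $1/q$, so this is an affine map from the unit cube into $X$. The squared norm of every image point is at most

$$q\big(h^2/L+r^2\sigma^2\big)\le\eta:=2/(qr^4).$$

*Step 3. Volume of one subregion.* Let $R$ belong to the cover, with good drawing $\rho$ and set $G$ of size $g\ge q/2$. Let $V$ be the volume of the preimage of $R$, which is convex, and put $t=64/\sqrt r\le1/32$. Suppose that $V>(32t)^{g/4}$.

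By Fubini's theorem, some slice of the preimage in which only $(\tau_j)_{j\in G}$ varies has volume above $(32t)^{g/4}$. The points of $[0,1]^g$ that are within $t$ of a given point in at least $g/4$ coordinates have volume at most $2^g(2t)^{g/4}=(32t)^{g/4}$. Hence there are test points $x^0,x^1\in R$ that differ only in $(\tau_j)_{j\in G}$, and by more than $t$ in more than $3g/4$ of these coordinates. In the same way one obtains $z^0,z^1\in R$ for the coordinates $(\beta_{j\rho})_{j\in G}$.

Denote the differences by $\delta\tau_j$ and $\delta\beta_j$, and let $P_j=h\sigma\,\delta\tau_j\,\delta\beta_j$. Both differences exceed $t$ in absolute value in at least $g/2\ge q/4$ blocks, so

$$\sum_{j\in G}|P_j|\ge\frac q4h\sigma t^2\ge\frac{512}{qr^4}. \tag{6}$$

Apply Property 2 to these four points. One has $\pi_i=P_j$ for $a_{j\rho}\le i<b_{j\rho}$ with $j\in G$, and $\pi_i=0$ otherwise. So $D$ is supported on the exchangers $a_{j\rho},b_{j\rho}$ with $j\in G$, where $|D_i|\ge|P_j|$. Use Property 3 with $M_i=|D_i|$, and bound each maximum by a sum. With $i,i'$ ranging over these exchangers,

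$$\|D\|_\lambda\ge\sum_i|D_i|\Big(1-2\sum_{i'\ne i}w(i,i')\Big)\ge\tfrac12\|D\|_1\ge\sum_{j\in G}|P_j| .$$

Since each block has load $1/q$, the last term of (3) is at most $(8/q)\sum|P_j|\le\frac12\sum|P_j|$. Hence

$$\sum_{j\in G}|P_j|\le128(\varepsilon+\eta)\le\frac{384}{qr^4},$$

which contradicts (6).

Thus $V\le(32t)^{q/8}=(2^{22}/r)^{q/16}$ for every set in the cover. The preimages cover the unit cube, and the claim follows. ∎

## Partitioning scheme

From now on $p=\lceil n/k\rceil$, $m=\min\{n,\lceil1/\varepsilon\rceil\}$ and $B=\binom{p+m}p$. The identity $B=\prod_{i=1}^p(1+m/i)$ shows that

$$\binom{p+sm}{p}\le B^s\quad\text{for every positive integer } s . \tag{7}$$

The first nonlinear underestimator of Quesada and Grossmann is

$$A_i\ge\frac{Q_i}{u_i^U}+Q_i^L\Big(\frac1{u_i}-\frac1{u_i^U}\Big), \tag{8}$$

where the superscripts denote lower and upper bounds in the subregion.

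**Property 7.** For $1\le k\le n$ and $2^{-n}\le\varepsilon\le1$, branching on driving forces alone yields a cover by at most $B^{13}$ fathomed subregions. For $k=1$ this remains true if the hulls in (2) are replaced by the inequalities (8).

*Proof.* Divide the train into $p$ consecutive groups of sizes $n_j\le k$. Let $v_j$ be the driving force at the end of group $j$, with $v_0=2$, and let $Y_j=\ln(v_{j-1}/v_j)$. By convexity of the exponential, the area of group $j$ is at least

$$\phi_j(Y_j):=n_j(e^{Y_j/n_j}-1)\ge Y_j .$$

At $\bar Y_j=n_j\ln2/n$ the functions $\phi_j$ have equal derivatives and add up to $C^*$. Also $\phi_j''\ge1/k$ on $[0,\infty)$. Hence

$$\sum_j\phi_j(Y_j)\ge C^*+\frac1{2k}\sum_j(Y_j-\bar Y_j)^2 . \tag{9}$$

Divide $[0,\ln2]$ into $M$ intervals of width $\delta=\ln2/M$. A *cell* confines each $\ln v_j$ to one interval, with $\ln v_0$ in the highest and $\ln v_p$ in the lowest. In a cell, let $g_j$ be the secant of the logarithm over the range allowed for $v_j$. Its error is at most $(e^\delta-1)^2/8\le\delta^2/2$. The function

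$$\phi_j\big(g_{j-1}(v_{j-1})-\ln v_j\big) \tag{10}$$

is convex in $Q$ and underestimates the area of group $j$. It is therefore a lower bound on the sum of the $A_i$ of that group in (2). Since $\phi_j'\le2$ on $(-\infty,\ln2]$, it is at least $\phi_j(Y_j)-\delta^2$.

For $k=1$ one may use (8) instead, with $Q_i^L=\max\{0,u_{i-1}^L-u_i^U\}$. Each $u_i$ has a range of width at most $2\delta$, so the error of (8) is

$$(Q_i-Q_i^L)\big(1/u_i-1/u_i^U\big)\le\min\{Q_i,4\delta\}\,\delta . \tag{11}$$

*Case $\varepsilon\ge1/n$.* Take $M=3m$ and branch on $v_1,v_2,\dots$ in turn. Only monotone sequences of intervals are needed, so by (7) there are at most $B^3$ cells.

If $v_{j-1}$ and $v_j$ are assigned the same interval, with upper bound $v^U$, use the linear underestimator $(v_{j-1}-v_j)/v^U$. It is at least $(1-\delta)Y_j$. Use (10) for the other groups, of which there are fewer than $M$. The resulting bound is at least

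$$(1-\delta)\ln2-M\delta^2\ge\ln2-\varepsilon/2 .$$

By (1), $C^*\le\ln2+1/(2n)\le\ln2+\varepsilon/2$, so every cell is fathomed. With (8), the total error is at most $\delta\le\varepsilon$ by (11).

*Case $\varepsilon<1/n$.* Here $m=n$, so $B\ge2^p$ and $B\ge n$. Start with $M=1$, and repeatedly bisect all intervals of every unfathomed cell. With either (8) or (10), the relaxed objective is at least $\sum_j\phi_j(Y_j)-4p\delta^2$. By (9), an unfathomed cell contains a point with

$$\sum_j(Y_j-\bar Y_j)^2\le8kp\delta^2,\qquad\text{and hence}\qquad\sum_j|Y_j-\bar Y_j|\le p\sqrt{8k}\,\delta .$$

A cell is determined by the integer differences $e_j$ of its consecutive interval indices, and $|e_j-Y_j/\delta|\le1$. For an unfathomed cell this gives

$$\sum_j\big|e_j-\lfloor\bar Y_j/\delta\rfloor\big|\le p(\sqrt{8k}+2)\le5pk\le10n .$$

Each level therefore has at most $2^p\binom{p+10n}{p}\le B^{11}$ unfathomed cells, and each of these has at most $2^p\le B$ children. After $n$ bisections, $4p\delta^2\le2n4^{-n}\le\varepsilon$, so all cells are fathomed. The number of leaves is at most $nB^{12}\le B^{13}$. ∎

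## Number of subregions

**Theorem.** There is an absolute constant $c>0$ such that, for problem (P) with $1\le k\le cn$ and $2^{-n}\le\varepsilon\le c$,

$$B^{\,c}\le N_k(n,\varepsilon)\le B^{13}.$$

The lower bound also holds for $0<\varepsilon<2^{-n}$.

*Proof.* The upper bound is Property 7. For the lower bound let $a=\min\{p,m\}$. Then $a\ge1/c$, so $a$ may be assumed large. Also $n/k\ge p/2$, $1/\varepsilon\ge m/2$, and

$$\ln B\le a\big(2+\ln(\max\{p,m\}/a)\big). \tag{12}$$

Property 5 applies with $q=\lfloor a/2^{27}\rfloor$ and $L=2^{16}k\lfloor p/a\rfloor$. It gives

$$N_k\ge\big(2\lfloor p/a\rfloor\big)^{q/64}\ge\max\{2,p/a\}^{q/64}.$$

By (12), this proves the claim when $m\le2^{100}p$.

If $m>2^{100}p$, take $q=\lfloor p/2^{19}\rfloor$, $L=2^{16}k$ and $r=\lfloor(m/p)^{1/4}\rfloor\ge2^{25}$. Then $r^4\le n/p\le k$, $4qL\le pk/2\le n$ and $qr^4\varepsilon\le1$, so Property 6 applies. Since $r/2^{22}\ge r^{3/25}$, it shows that $\ln N_k$ is at least an absolute constant times $p\ln(m/p)$. The claim again follows from (12). ∎

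**Corollary 1.** In the range of the Theorem,

$$N_1(n,\varepsilon)=(1+n\varepsilon)^{\Theta(1/\varepsilon)}\quad\text{for }\varepsilon\ge1/n,$$

$$N_k(n,\varepsilon)=(k+1)^{\Theta(n/k)}\quad\text{for }\varepsilon\le1/n .$$

In particular, for $\varepsilon\le1/n$ the number of subregions is polynomial in $n$ only if $k=\Omega(n)$.

*Proof.* Combine the Theorem with (12) and the inequality $B\ge(1+\max\{p,m\}/a)^a$. If $(n/k)\ln(k+1)=O(\ln n)$, then $k=\Omega(n/\ln n)$. Thus $\ln k=\Omega(\ln n)$, and so $n/k=O(1)$. ∎

**Corollary 2.** In the range of the Theorem, suppose that a method with convex subregions and separate convex relaxations of the exchangers solves (P) with $N$ leaves. Then some tree that uses only the estimator (8) and branches only on driving forces proves the bound $C^*-\varepsilon$ with at most $N^{13/c}$ leaves.

*Proof.* The Theorem gives $N\ge B^c$. Apply Property 7. ∎

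The lower bound survives small changes of the data. Suppose each area function is replaced by one that stays within a factor $1\pm\theta$ of $f_i$ on $X$. The optimum and each bound $C_k(R)$ then change by at most $\theta$. Hence at least $N_k(n,\varepsilon+2\theta)$ subregions are needed.

## Reformulation in the areas

The Theorem does not cover relaxations in which the groups share additional nonlinear variables, such as $\ln u_i$ or the products used in reformulation-linearization and semidefinite relaxations. Some restriction of this kind is necessary, since (P) is convex in $y$.

The following elementary observation shows that more general trains also need no branching once they are reformulated. It is in the spirit of the geometric programming treatment of exchanger trains by Avriel and Williams (1971), and no priority is claimed for it.

**Property 8.** Consider a train with equal heat capacity flowrates $F$, positive linear area costs and free hot outlets. Let the cold stream be heated from $T_{in}$ to $T_{out}$. Let the hot inlet temperatures satisfy $T_{out}+\mathrm{EMAT}\le H_1\le\dots\le H_n$, where $\mathrm{EMAT}>0$ is the minimum approach temperature. Then the minimum cost design is the solution of a convex program in the areas.

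*Proof.* Let $a_i\ge0$ be the area of exchanger $i$ times its heat transfer coefficient, divided by $F$. Let $u_i$ now denote its unscaled driving force, and put $H_0=T_{in}$ and $u_0=0$. The heat balances read $(1+a_i)u_i=u_{i-1}+H_i-H_{i-1}$. The cold stream reaches at least $T_{out}$ exactly when

$$\sum_{j=1}^n(H_j-H_{j-1})\exp\Big(-\sum_{i=j}^n\ln(1+a_i)\Big)\le H_n-T_{out}.$$

The left side is convex. Equality holds at a minimum, since otherwise all areas could be reduced. The loads are nonnegative, so the cold temperatures are then at most $T_{out}$, and the approach constraints hold. ∎

Examples 3 to 5 of Quesada and Grossmann have equal flowrates and ordered inlet temperatures, and so are of this form.

## Conclusions

For a train of identical exchangers, the number of convex subregions needed with $k$-exchanger hulls has been determined up to a polynomial, for $k\le cn$ and $2^{-n}\le\varepsilon\le c$. On this network, no improvement of the single-exchanger estimators or of the convex partitioning gains more than a polynomial over the 1992 underestimator with suitable branching. At tolerances below $1/n$, convexifying $k$ exchangers jointly only reduces the exponent from order $n$ to order $(n/k)\ln(k+1)$. These limits belong to the method, since the same network is solved by one convex program after a change of variables.
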